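# Multicast Power Control Removes Channel Heterogeneity from Decentralized Learning: Tight Mixing Bounds for Every Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air decentralized learning, a multicasting node uses one transmit power for all of its neighbors, so the row-stochastic mixing matrix inherits the heterogeneity of the channel gains. We ask how much of this heterogeneity power control can remove. For a noiseless network of $K$ nodes with bidirectional links, we propose a power control whose relaxation time is $O(\Lambda^2)$ for all gains, where $\Lambda$ is an exponential average of hop distances and never exceeds the network radius. We show that this order is optimal on every topology. The worst-case price of multicasting, relative to choosing every link weight freely, is therefore $\Theta(\log^2K)$ if all Perron weights must be at least $1/(2K)$, and constant if $1/K^2$ suffices. The design also gives differentially private learning a regret bound that does not depend on the gains.

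## I. Introduction

In decentralized learning (DL), nodes train a common model by repeatedly averaging with their neighbors. Over a wireless medium, all of these averages can be computed simultaneously by superposition. Ziaeddini, Yakimenka, and Kliewer [1], [2] combine this idea with differential privacy (DP) in networks where every link has its own gain. Their mixing matrix is only row-stochastic, so, following [3], [4], each node divides its gradient by an estimate of its entry of the left Perron vector. Their analysis involves a bound $\theta$ on this amplification and a mixing rate $\xi$. Both depend on the gains and on the transmit powers, but the linear program that selects the powers treats $\theta$ as a constant and does not involve $\xi$. As Section IV shows, it can return powers that mix arbitrarily slowly on four nodes.

Much is known when every link weight can be chosen separately. The fastest symmetric mixing matrix is the solution of a semidefinite program [5]. Closest to our work, Olesker-Taylor and Zanetti [6, Thm. B] show that every connected graph supports a chain with stationary probabilities at least $1/(2K)$ and relaxation time at most $24\,\mathrm{diam}^2$. They prescribe individual weights on a breadth-first tree, which a multicasting node cannot do. For over-the-air consensus with reciprocal average gains and receiver noise, Deng, Chen, and Larsson [7] optimize transmit powers and receive scalings against a convergence bound and demonstrate the improvement numerically. To our knowledge, no earlier power control has a mixing guarantee that is independent of the gains on general graphs.

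This paper determines, up to universal constants, the best relaxation time that power control can guarantee on each topology and for each $\theta\ge2K$. The upper bound holds for arbitrary non-reciprocal gains and is attained by solving two convex programs. At $\theta=2K$ it is never worse in order than the bound of [6], and is sometimes better by a factor of $\log^2K$, although no link is controlled individually. The lower bound also shows why row-stochastic matrices are needed: on every topology there are gains for which all doubly stochastic multicast matrices have relaxation time $\Omega(K)$.

## II. System Model

We use the channel model of [1]. The network is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $K\ge2$ nodes and neighbor sets $\mathcal N_i$. We write $\operatorname{dist}$ for hop distance and $\rho=\min_o\max_v\operatorname{dist}(o,v)$ for the radius. Each edge $\{i,j\}$ has a gain $h_{ij}>0$ from $i$ to $j$ and a gain $h_{ji}>0$ from $j$ to $i$. The gains are fixed and known, and are *reciprocal* if $h_{ij}=h_{ji}$ on all edges. Phases and channel noise are not modeled.

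In epoch $t$, node $j$, which has power budget $p_j$, multicasts

$$\sqrt{\alpha_jp_j}\,\mathbf x_{j,t}+\sqrt{\beta_jp_j}\,\boldsymbol\eta_{j,t}=s_j(\mathbf x_{j,t}+\boldsymbol\nu_{j,t}).$$

Here $\mathbf x_{j,t}\in\mathbb R^m$ is its model, $\boldsymbol\eta_{j,t}\sim\mathcal N(0,\sigma_{j,t}^2I)$ is independent noise, and $\beta_j=1-\alpha_j$. We call $s_j=\sqrt{\alpha_jp_j}>0$ the *amplitude* and put $\boldsymbol\nu_{j,t}=\sqrt{\beta_j/\alpha_j}\,\boldsymbol\eta_{j,t}$. Node $i$ normalizes the received superposition and gives it a weight $r_i\in(0,1]$. This produces the *multicast matrix* $A$ with entries

$$a_{ij}=r_i\,\frac{h_{ji}s_j}{\sum_{k\in\mathcal N_i}h_{ki}s_k}\quad(j\in\mathcal N_i),\qquad a_{ii}=1-r_i,\tag{1}$$

and zeros elsewhere. In [1], $r_i=d_i/R$, where $d_i$ is the degree and $R$ is the maximum degree. Since $r_i$ is only a local scaling, we treat it as a design variable. Remark 1 covers prescribed values.

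Let $\pi$ be the left Perron vector of $A$, normalized to sum to one. With $\mathbf g_{i,t}=\nabla f_i(\mathbf x_{i,t})$, the nodes minimize $F=\sum_if_i$ over a nonempty compact convex set $\Omega$ by the projected update

$$\mathbf x_{i,t+1}=\Pi_\Omega\Big(\sum_ja_{ij}(\mathbf x_{j,t}+\boldsymbol\nu_{j,t})-\gamma_t\frac{\mathbf g_{i,t}}{\pi_i}\Big).\tag{2}$$

This is the update of [1], with the running estimate $z_{ii,t}$ replaced by its limit $\pi_i$, which can be computed together with the powers.

**Assumption 1.** For every local dataset, $f_i$ is $\mu$-strongly convex and $\|\nabla f_i\|\le G$ on $\Omega$.

The regret of node $i$ is $\mathbb R_i(T)=\sum_{t=1}^T\mathbb E[F(\mathbf x_{i,t})-F(\mathbf x^*)]$, where $\mathbf x^*$ minimizes $F$ on $\Omega$. The network affects it through the following two quantities.

**Definition 1.** An irreducible row-stochastic matrix $A$ is *$\theta$-balanced* if $1/\pi_i\le\theta$ for all $i$. Its *relaxation time* is $\tau(A)=1/(1-\xi(A))\ge1$, where $\xi(A)$ is the operator norm of $A-\mathbf 1\pi^\top$ with respect to $\|\varphi\|_\pi^2=\sum_i\pi_i\varphi_i^2$.

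The condition $1/z_{ii,t}\le\theta$ of [1] implies that $A$ is $\theta$-balanced. A $\theta$-balanced matrix satisfies the mixing estimate used there in the form $|[A^t]_{ij}-\pi_j|\le\sqrt\theta\,\xi(A)^t$. We will also use the standard inequality

$$\mathcal Q_A(\varphi):=\langle\varphi,(I-A)\varphi\rangle_\pi=\tfrac12\sum_{i,j}\pi_ia_{ij}(\varphi_i-\varphi_j)^2\ \ge\ \frac{\operatorname{Var}_\pi\varphi}{\tau(A)},\tag{3}$$

which follows by centering $\varphi$ and applying the Cauchy–Schwarz inequality.

The best relaxation time that power control can guarantee on $\mathcal G$ is

$$\tau_{\rm mc}(\mathcal G,\theta)=\sup_{h}\ \inf_{s,r}\ \{\tau(A):\ A\text{ in (1) is }\theta\text{-balanced}\}.$$

The benchmark $\tau_{\rm link}(\mathcal G,\theta)$ is the infimum of $\tau(A)$ over all $\theta$-balanced matrices whose off-diagonal entries are supported on $\mathcal G$.

**Definition 2.** For $\theta\ge2K$, the *exponential radius* of $\mathcal G$ is

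$$\Lambda=\Lambda(\mathcal G,\theta)=\min\Big\{\lambda\ge1:\ \sum_{v\in\mathcal V}2^{\operatorname{dist}(o,v)/\lambda}\le\theta\ \text{ for some }o\in\mathcal V\Big\}.$$

Let $\bar\rho=\min_o\frac1K\sum_v\operatorname{dist}(o,v)$. Jensen's inequality and the choice of a center as $o$ give, respectively,

$$\frac{\bar\rho}{\log_2(\theta/K)}\le\Lambda\qquad\text{and}\qquad\Lambda\le\max\Big\{1,\frac{\rho}{\log_2(\theta/K)}\Big\}\le\rho.\tag{4}$$

The exponential radius can be much smaller than $\rho$. A clique with a pendant path of $\lfloor\log_2K\rfloor$ nodes has $\rho=\Theta(\log K)$ and $\Lambda(\mathcal G,2K)=O(1)$.

## III. Proposed Algorithm

The design has three steps. The first makes the network effectively bipartite, the second shapes the links in one direction, and the third matches the opposite direction to them. Fix $\theta\ge2K$, let $o$ attain the minimum in Definition 2, and set $q=2^{1/(2\Lambda)}$.

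*Step 1: loud and quiet nodes.* Scan the nodes in order of nondecreasing distance from $o$. Call a node *loud* if none of its neighbors is loud yet, and *quiet* otherwise. Let $\mathcal I$ and $\mathcal J$ be the sets of loud and quiet nodes, and let $\mathcal B$ be the bipartite graph of all edges between them. No two loud nodes are adjacent, so attenuating all quiet nodes by a large common factor leaves only the links of $\mathcal B$ in (1). Such independent sets are a known way to build backbones in ad hoc networks [8].

**Lemma 1.** The graph $\mathcal B$ is connected, and the distance $\ell(v)$ from $o$ to $v$ in $\mathcal B$ is at most $2\operatorname{dist}(o,v)$.

*Proof.* A quiet node at distance $k$ from $o$ has a loud neighbor that was scanned earlier, and hence is at distance at most $k$. We show by induction that a loud node $i$ at distance $k$ has $\ell(i)\le\max\{0,2k-2\}$. The case $k=0$ is trivial, and $k=1$ does not occur. For $k\ge2$, node $i$ has a neighbor at distance $k-1$. That neighbor is quiet, so it has a loud neighbor $i'$ with $\ell(i')\le2k-4$. Thus $\ell(i)\le2k-2$. It follows that a quiet node at distance $k\ge1$ has $\ell\le2k-1$. ∎

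We call $\ell(v)$ the *level* of $v$. Since $\mathcal B$ is bipartite, the neighbors of $v$ in $\mathcal B$ split into *parents* $P(v)$ at level $\ell(v)-1$ and *children* $C(v)$ at level $\ell(v)+1$.

*Step 2: amplitudes of the loud nodes.* Each quiet node $j$ should hear its parents more than $q$ times as strongly as its children. Its margin is

$$\psi_j(s)=\sum_{i\in P(j)}h_{ij}s_i-q\sum_{i\in C(j)}h_{ij}s_i.$$

Fix $s_o=1$ and choose the other loud amplitudes as a weighted analytic center [9] of these linear constraints:

$$\max_{s}\ \sum_{i\in\mathcal I\setminus\{o\}}q^{\ell(i)}\ln s_i+\sum_{j\in\mathcal J}q^{\ell(j)}\ln\psi_j(s).\tag{5}$$

At the maximizer, give the edge between $i\in\mathcal I$ and $j\in\mathcal J$ the weight $w_{ij}=h_{ij}s_i/\psi_j(s)>0$. Let $w^-(v)$ and $w^+(v)$ be the total weights of the edges from $v$ to its parents and to its children, and put $w(v)=w^-(v)+w^+(v)$.

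**Lemma 2.** Problem (5) has a unique maximizer. For all gains, the resulting weights satisfy

$$w^-(v)=1+q\,w^+(v)\qquad\text{for every }v\ne o,\tag{6}$$

and their total $W$ is at most $(\theta-K)/(q-1)$.

*Proof.* The domain $\{s>0,\ \psi>0\}$ is open and convex. It contains the point $s_i=a^{\ell(i)}$ for small $a>0$, because every quiet node has a parent. It is bounded by induction on the level: a loud node $i\ne o$ has a parent $j$, and $\psi_j>0$ bounds $s_i$ in terms of amplitudes at level $\ell(i)-2$. The objective is strictly concave and tends to $-\infty$ at the boundary, so it has a unique maximizer, where its gradient vanishes.

For a quiet node, (6) is the definition of $\psi_j$ divided by $\psi_j$. For a loud node $i\ne o$ at level $k$, multiplying the partial derivative in $s_i$ by $s_i$ gives

$$q^k+q^{k+1}w^+(i)-q^{k-1}\,q\,w^-(i)=0,$$

which is again (6).

Let $W_k$ be the total weight between levels $k-1$ and $k$, and let $n_k$ be the number of nodes at level $k$. Summing (6) over level $k$ gives $W_k=n_k+qW_{k+1}$. Hence $W=\sum_v(q^{\ell(v)}-1)/(q-1)$. By Lemma 1, $\sum_vq^{\ell(v)}\le\sum_v2^{\operatorname{dist}(o,v)/\Lambda}\le\theta$. ∎

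On a tree and with $q=1$, identity (6) says that the weight of an edge is the number of nodes below it, which is the weighting of [6]. Here the gains decide which edges carry the weight, but they do not appear in (6).

*Step 3: amplitudes of the quiet nodes.* Step 2 used only the gains from loud to quiet nodes. For the opposite direction, solve

$$\min_{\tilde w\ge0}\ \sum_{i\in\mathcal I}\sum_{j\in\mathcal N_i}\tilde w_{ij}\ln\frac{\tilde w_{ij}}{h_{ji}}\qquad\text{s.t. }\ \tilde w(v)=w(v)\ \text{ for all }v,\tag{7}$$

where $\tilde w(v)$ is the total $\tilde w$-weight at $v$. This is classical matrix scaling [10]. Because the links are bidirectional, $\tilde w=w$ is a strictly positive feasible point. The minimizer is also strictly positive, since otherwise the derivative in the direction of $w$ would be $-\infty$. The Lagrange conditions therefore give positive numbers $u_i$ and $\tilde s_j$ with $\tilde w_{ij}=u_ih_{ji}\tilde s_j$.

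> **Algorithm 1: Multicast Power Control**
>
> **Inputs:** graph $\mathcal G$, gains $h$, balance target $\theta\ge2K$, attenuation $\zeta>0$.
>
> 1. Compute $\Lambda$, $o$, $q$, and the sets $\mathcal I,\mathcal J$.
> 2. Solve (5) to obtain $s_i$ for $i\in\mathcal I$ and the weights $w$.
> 3. Solve (7) and set $s_j=\zeta\tilde s_j$ for $j\in\mathcal J$.
> 4. Set $M_v=2w(v)+4/(q-1)$ and $r_v=w(v)/M_v$ for all $v$.
>
> **Outputs:** amplitudes $s$, up to a common factor, and receiver weights $r$.

### A. Mixing Rate Analysis

**Theorem 1.** For every connected $\mathcal G$, every $\theta\ge2K$, and all positive gains, Algorithm 1 with any sufficiently small $\zeta$ produces a $\theta$-balanced multicast matrix with

$$\tau(A)\le640\,\Lambda^2.$$

*Proof.* As $\zeta\to0$, the matrix (1) converges to an irreducible matrix $A^0$. Its nonzero off-diagonal entries are

$$a^0_{ij}=\tilde w_{ij}/M_i,\qquad a^0_{ji}=w_{ij}/M_j\qquad(i\in\mathcal I,\ j\in\mathcal N_i).$$

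Both $\pi$ and $\xi$ are continuous on irreducible stochastic matrices. It therefore suffices to prove the two claims for $A^0$ with strict inequalities.

*Balance.* The constraints of (7) give $\sum_{u\ne v}M_ua^0_{uv}=w(v)=M_vr_v$ for every $v$. Hence the Perron vector of $A^0$ is $\pi_v=M_v/M$, where, by Lemma 2,

$$M=\sum_vM_v=4W+\frac{4K}{q-1}\le\frac{4\theta}{q-1}.$$

Since $M_v>4/(q-1)$, we obtain $\pi_v>1/\theta$.

*Mixing.* Put $b=\sqrt q$ and $\kappa=1-1/b$, and let $\varphi$ be a function with $\varphi_o=0$. For a node $v$ and a parent $p$, the inequality $2\varphi_v\varphi_p\le\varphi_v^2/b+b\varphi_p^2$ gives

$$(\varphi_v-\varphi_p)^2\ge\kappa\,(\varphi_v^2-b\varphi_p^2).$$

Multiply by the edge weight and sum over $\mathcal B$. By (6), $bw^+(v)=(w^-(v)-1)/b$, and so

$$\begin{aligned}\sum_{\{i,j\}\in\mathcal B}w_{ij}(\varphi_i-\varphi_j)^2&\ge\kappa\sum_{v\ne o}\big(w^-(v)-bw^+(v)\big)\varphi_v^2\\&=\kappa^2\sum_{v\ne o}\Big(w^-(v)+\frac1{b-1}\Big)\varphi_v^2\ \ge\ \frac{\kappa^2}4\sum_vM_v\varphi_v^2.\end{aligned}\tag{8}$$

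The last step uses $w(v)\le2w^-(v)$ and $q\ge b$. On the other hand,

$$\mathcal Q_{A^0}(\varphi)=\frac1{2M}\sum_{\{i,j\}\in\mathcal B}(w_{ij}+\tilde w_{ij})(\varphi_i-\varphi_j)^2.$$

Dropping $\tilde w$ yields $\mathcal Q_{A^0}(\varphi)\ge\frac{\kappa^2}8\operatorname{Var}_\pi\varphi$. Neither side changes when a constant is added to $\varphi$, so this holds for all $\varphi$.

Since $r_v\le1/2$, we can write $A^0=(I+S)/2$, where $S$ is stochastic and preserves $\pi$. Such an $S$ is a contraction for $\|\cdot\|_\pi$. Thus, if $\pi^\top\varphi=0$,

$$\|A^0\varphi\|_\pi^2\le\tfrac12\|\varphi\|_\pi^2+\tfrac12\langle\varphi,S\varphi\rangle_\pi=\|\varphi\|_\pi^2-\mathcal Q_{A^0}(\varphi)\le\Big(1-\frac{\kappa^2}8\Big)\|\varphi\|_\pi^2.$$

It follows that $\tau(A^0)\le16/\kappa^2$. By concavity, $\kappa=1-2^{-1/(4\Lambda)}\ge(1-2^{-1/4})/\Lambda>0.159/\Lambda$. Hence $\tau(A^0)<640\Lambda^2$. ∎

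A suitable $\zeta$ depends on the gains and can be found by halving it until both bounds hold.

**Remark 1.** The amplitudes alone already remove the dependence on the gains. Suppose that weights $r_v\in[r_0,1/2]$ are prescribed, for example $r_v=d_v/(2R)$. Repeat the proof with $M_v=w(v)/r_v$. Then $M_v\ge2$, $M\le2W/r_0$, and $M_v\le2w^-(v)/r_0$ for $v\ne o$. Using $q-1\ge(\ln2)/(2\Lambda)$, we obtain $\tau(A)\le320\Lambda^2/r_0$ and $1/\pi_v\le3\Lambda\theta/r_0$.

### B. Optimality Analysis

The converse rests on a count of degrees of freedom. When the gains are widely spread, $K$ amplitudes can keep at most $K$ edges significant, so the effective network is nearly a tree. We combine this with the classical fact that a spectral gap forces exponential concentration [11], [12], which we prove in the form needed here.

**Lemma 3.** Let $\pi$ be a positive probability vector, and let $c_{uv}=c_{vu}\ge0$ be weights on $\mathcal E$ with $\sum_vc_{uv}\le\pi_u$ for all $u$. Suppose that $\mathcal Q(\varphi)=\sum_{\{u,v\}\in\mathcal E}c_{uv}(\varphi_u-\varphi_v)^2$ is at least $\operatorname{Var}_\pi\varphi/\tau_0$ for all $\varphi$. Then, for every nonempty $U\subseteq\mathcal V$:

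(a) if $\varphi$ vanishes on $U$, then $\|\varphi\|_\pi^2\le\tau_0\mathcal Q(\varphi)/\pi(U)$;

(b) if $\pi(U)\ge1/4$, then $\sum_v\pi_v\exp\big(\operatorname{dist}(v,U)/(2\sqrt{\tau_0})\big)\le4$.

*Proof.* In (a), the Cauchy–Schwarz inequality gives $(\pi^\top\varphi)^2\le(1-\pi(U))\|\varphi\|_\pi^2$, so $\operatorname{Var}_\pi\varphi\ge\pi(U)\|\varphi\|_\pi^2$.

For (b), let $a=1/(4\sqrt{\tau_0})$ and $\varphi_v=e^{a\operatorname{dist}(v,U)}$. On each edge, $|\varphi_u-\varphi_v|\le a\max\{\varphi_u,\varphi_v\}$. Charging each edge to an endpoint with the larger value gives $\mathcal Q(\varphi)\le a^2\|\varphi\|_\pi^2$. Applying (a) to $\varphi-\mathbf 1$, we get

$$\|\varphi\|_\pi\le1+2a\sqrt{\tau_0}\,\|\varphi\|_\pi=1+\tfrac12\|\varphi\|_\pi.$$

Hence $\|\varphi\|_\pi^2\le4$. ∎

**Theorem 2.** Let $\mathcal G$ be connected and $\theta\ge2K$. Let $(\omega_e)_{e\in\mathcal E}$ be linearly independent over the rationals, and take the reciprocal gains $h_e=\exp(-N\omega_e)$. For all sufficiently large $N$, every $\theta$-balanced multicast matrix satisfies

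$$\tau(A)\ge\frac{\Lambda^2}{100}\qquad\text{and}\qquad\tau(A)\ge\frac1{10\max_v\pi_v}.$$

In particular, every doubly stochastic multicast matrix has $\tau(A)\ge K/10$.

Independent continuous random variables $\omega_e$ satisfy the hypothesis almost surely. The theorem thus covers log-normal shadowing in the limit of large spread.

*Proof.* For reciprocal gains, (1) is reversible, with $\pi_u$ proportional to $s_u\sum_kh_{ku}s_k/r_u$. Therefore

$$c_{uv}:=\pi_ua_{uv}=h_{uv}s_us_v/Z\le1$$

for some $Z>0$. Call an edge *strong* if $c_e\ge c_0:=1/(2K^2\theta^2)$.

*There are at most $K$ strong edges.* For each set $E'$ of $K+1$ edges, fix a nonzero integer vector $(n_e)_{e\in E'}$ with $\sum_{e\ni v}n_e=0$ at every node $v$. It exists because there are only $K$ equations. Summing the equations gives $\sum_en_e=0$, so both the amplitudes and $Z$ cancel in

$$\sum_{e\in E'}n_e\ln c_e=-N\sum_{e\in E'}n_e\omega_e.$$

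If all edges of $E'$ were strong, the left side would have modulus at most $\ln(1/c_0)\sum_e|n_e|$. The sum on the right is nonzero, so this is impossible for large $N$. There are finitely many sets $E'$, so one threshold for $N$ works for all $s$ and $r$.

*The strong edges carry the spectral gap.* Write $\tau=\tau(A)$. If $\tau>K^2$, both claims follow from $\Lambda<K$ and $\max_v\pi_v\ge1/K$. Assume $\tau\le K^2$. The edges that are not strong contribute to $\mathcal Q_A(\varphi)$ at most

$$c_0\theta^2\sum_{u<v}\pi_u\pi_v(\varphi_u-\varphi_v)^2=\frac{\operatorname{Var}_\pi\varphi}{2K^2}\le\frac{\operatorname{Var}_\pi\varphi}{2\tau}.$$

By (3), the form $\mathcal Q$ of the strong edges satisfies the hypothesis of Lemma 3 with $\tau_0=2\tau$. In particular, the strong edges connect $\mathcal V$. They therefore consist of a spanning tree and at most one further edge.

*Two nodes separate the strong edges.* Choose a centroid $o_1$ of the tree, that is, a node whose removal leaves components of $\pi$-mass at most $1/2$. Let $o_2$ be an endpoint of the further edge, or $o_2=o_1$ if there is none. After both are removed, every component of the strong graph has mass at most $1/2$. If $\varphi$ vanishes at $o_1$ and $o_2$, then both $\|\varphi\|_\pi^2$ and $\mathcal Q(\varphi)$ add over the restrictions of $\varphi$ to these components. Applying Lemma 3(a) to each restriction gives

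$$\|\varphi\|_\pi^2\le2\tau_0\,\mathcal Q(\varphi).\tag{9}$$

First take $\varphi$ to be the indicator of $\mathcal V\setminus\{o_1,o_2\}$. Then (9) gives $1-2\max_v\pi_v\le8\tau\max_v\pi_v$. Since $\tau\ge1$, this proves the second claim.

Next take $\varphi_v=\operatorname{dist}(v,\{o_1,o_2\})$. Here $\mathcal Q(\varphi)\le1/2$, so $\|\varphi\|_\pi^2\le\tau_0$. By Markov's inequality, at least half of the mass lies within distance $\sqrt{2\tau_0}$ of $\{o_1,o_2\}$. Hence the ball $U$ of this radius around one of the two nodes, say $o'$, has $\pi(U)\ge1/4$. Lemma 3(b) and $\pi_v\ge1/\theta$ give

$$\sum_v\exp\Big(\frac{\operatorname{dist}(o',v)}{2\sqrt{\tau_0}}\Big)\le4e^{1/\sqrt2}\,\theta\le16\,\theta.$$

By concavity of $x^{1/5}$ and $\theta/K\ge2$,

$$\sum_v\exp\Big(\frac{\operatorname{dist}(o',v)}{10\sqrt{\tau_0}}\Big)\le K\Big(\frac{16\,\theta}K\Big)^{1/5}\le\theta.$$

Definition 2 now gives $\Lambda\le10(\ln2)\sqrt{2\tau}$, and so $\Lambda^2\le100\,\tau$. ∎

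**Corollary 1.** For every connected $\mathcal G$ and every $\theta\ge2K$,

$$\frac{\Lambda^2}{100}\le\tau_{\rm mc}(\mathcal G,\theta)\le640\,\Lambda^2.$$

Moreover, with $\Gamma=\log\theta/\log(\theta/K)$ and universal implied constants,

$$\max_{\mathcal G:\,|\mathcal V|=K}\ \frac{\tau_{\rm mc}(\mathcal G,\theta)}{\tau_{\rm link}(\mathcal G,\theta)}=\Theta(\Gamma^2).$$

*Proof.* The first statement combines Theorems 1 and 2.

For the second, let $A$ be any $\theta$-balanced matrix supported on $\mathcal G$ with $\tau=\tau(A)<\infty$. By (3), Lemma 3 applies with $c_{uv}=(\pi_ua_{uv}+\pi_va_{vu})/2$ and $\tau_0=\tau$. Thus every node lies within distance $y=2\sqrt\tau\ln(4\theta)$ of every set of mass at least $1/4$.

Fix a node $v$ and let $k$ be a $\pi$-median of $\operatorname{dist}(v,\cdot)$. The set $\{\operatorname{dist}(v,\cdot)\ge k\}$ shows that $k\le y$. The set $\{\operatorname{dist}(v,\cdot)\le k\}$ then shows that $\rho\le k+y\le2y$. Since $\theta\ge4$, (4) gives $\Lambda\le6\Gamma\sqrt\tau$, which proves the upper bound.

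For the lower bound, take a bounded-degree expander. A lazy symmetric walk shows that $\tau_{\rm link}=O(1)$, while the degree bound forces $\bar\rho=\Omega(\log K)$. Since $\Gamma=1+\log K/\log(\theta/K)$, (4) and $\Lambda\ge1$ give $\Lambda=\Omega(\Gamma)$. ∎

The price of multicasting is thus $\Theta(\log^2K)$ at $\theta=2K$ and constant at $\theta=K^2$. Since every multicast matrix is supported on $\mathcal G$, Algorithm 1 is also within a factor $O(\Gamma^2)$ of the best $\theta$-balanced power control for each individual gain matrix.

### C. Privacy Analysis

We now run (2) with the output of Algorithm 1 for $\theta=2K$. All nodes start at $t=1$ from a common public point of $\Omega$, and $\gamma_t=2/(K\mu t)$. Given $\epsilon,\delta\in(0,1)$, node $j$ chooses $\sigma_{j,t}$ so that each coordinate of $\boldsymbol\nu_{j,t}$ has standard deviation

$$\frac{4G\gamma_t}{\epsilon\,\pi_j}\sqrt{2\ln\frac{1.25}\delta}.\tag{10}$$

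Its transmit power is then $s_j^2\,\mathbb E\|\mathbf x_{j,t}+\boldsymbol\nu_{j,t}\|^2$, and the expectation is bounded uniformly in $t$. A common factor in the amplitudes does not change $A$, so we take it small enough that $\alpha_j<1$ and all power budgets are met.

**Theorem 3.** Conditionally on all earlier transmissions, the signals transmitted in each epoch are $(\epsilon,\delta)$-DP with respect to a change in the dataset of any one node.

*Proof.* The first epoch does not depend on the data. For $t\ge2$, the earlier transmissions fix the sums in (2), so $\mathbf x_{j,t}$ is a deterministic function of the dataset of node $j$. The projection is nonexpansive, so the sensitivity is at most $2G\gamma_{t-1}/\pi_j\le4G\gamma_t/\pi_j$. Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ makes a function of sensitivity at most $\Delta$ $(\epsilon,\delta)$-DP [13, Thm. A.1], and this is the level in (10). ∎

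Like the guarantee in [1], this one is per epoch. It holds even against an observer who hears every transmitter separately.

### D. Convergence Rate Analysis

A standard telescoping argument for strongly convex costs [14] converts Theorem 1 into a regret bound.

**Theorem 4.** Let $\chi^2=1+32m\ln(1.25/\delta)/\epsilon^2$. For all gains and power budgets, and for every node $i$,

$$\mathbb R_i(T)\le\frac{4KG^2}\mu\Big(\chi^2+6\sqrt K\,\tau\chi\Big)(1+\ln T),\qquad\tau=\tau(A)\le640\,\Lambda(\mathcal G,2K)^2.$$

*Proof.* Let $\bar{\mathbf x}_t=\sum_i\pi_i\mathbf x_{i,t}$, and define

$$e_t^2=\mathbb E\sum_i\pi_i\|\mathbf x_{i,t}-\bar{\mathbf x}_t\|^2,\quad V_t=\mathbb E\sum_i\pi_i\|\mathbf x_{i,t}-\mathbf x^*\|^2,\quad J_t=\mathbb E[F(\bar{\mathbf x}_t)-F(\mathbf x^*)].$$

Write the argument of the projection in (2) as $\mathbf v_i+\mathbf d_i$, where $\mathbf v_i=\sum_ja_{ij}\mathbf x_{j,t}\in\Omega$. The noise is centered and independent of the current iterates, $A$ is a contraction for $\|\cdot\|_\pi$, and $\sum_i1/\pi_i\le2K^2$. Hence (10) gives

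$$\mathbb E\sum_i\pi_i\|\mathbf d_i\|^2\le B^2\gamma_t^2,\qquad B=\sqrt2\,KG\chi.$$

Since $\|\mathbf x_{i,t+1}-\mathbf v_i\|\le\|\mathbf d_i\|$, we have $e_{t+1}\le\xi(A)e_t+B\gamma_t$. With $e_1=0$, this gives

$$\sum_{t\le T}e_t\le\tau B\sum_{t\le T}\gamma_t.\tag{11}$$

Convexity and the gradient bound imply

$$\mathbf g_{i,t}^\top(\mathbf v_i-\mathbf x^*)\ge f_i(\bar{\mathbf x}_t)-f_i(\mathbf x^*)-2G\|\mathbf x_{i,t}-\bar{\mathbf x}_t\|-G\|\mathbf v_i-\bar{\mathbf x}_t\|.$$

By the Cauchy–Schwarz inequality, the last two terms, summed over $i$, have expected magnitude at most $3\sqrt2\,KGe_t$. Expanding $\|\mathbf v_i+\mathbf d_i-\mathbf x^*\|^2$ therefore gives

$$V_{t+1}\le V_t-2\gamma_tJ_t+9KG\gamma_te_t+B^2\gamma_t^2.$$

Assumption 1 bounds the diameter of $\Omega$, and hence $e_t$, by $2G/\mu$. Strong convexity then gives $J_t\ge\frac{K\mu}2(V_t-e_t^2)\ge\frac{K\mu}2V_t-KGe_t$. Combining the two inequalities,

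$$J_t\le\frac{K\mu}2\big((t-1)V_t-tV_{t+1}\big)+10KGe_t+B^2\gamma_t.$$

Also, $\mathbb E[F(\mathbf x_{i,t})-F(\bar{\mathbf x}_t)]\le KG\sqrt{2K}\,e_t$, because $\pi_i\ge1/(2K)$. Summing over $t$ and using (11),

$$\mathbb R_i(T)\le\Big((10+\sqrt{2K})KG\tau B+B^2\Big)\frac{2(1+\ln T)}{K\mu}.$$

Substituting $B$ and using $K\ge2$ proves the claim. ∎

## IV. Examples and Limitations

*Diamond topology.* Consider the four-node cycle of [1, Fig. 1] with reciprocal gains $h_{12}=h_{34}=1$ and $h_{23}=h_{41}=h\le1$. With equal budgets and noise levels, the linear program of [1] has an optimal solution with equal amplitudes, by symmetry and convexity. For these amplitudes, each node gives weight at most $h$ to the other side of the cut between $\{1,2\}$ and $\{3,4\}$. Applying (3) to the indicator of the side with smaller mass gives $\tau(A)\ge1/(2h)$ for all receiver weights.

Now take $s=(h,1,1,h)$ and $r_i=1/2$. The products $h_{uv}s_us_v$ around the cycle are proportional to $1,1,1,h^2$. As $h\to0$, the matrix tends to the lazy walk on a four-node path, which has $\tau=4$ and $\min_i\pi_i=1/6$.

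*Fully connected topology.* Here $\Lambda=1$ and only $o$ is loud. Algorithm 1 reduces to channel inversion toward $o$, and its relaxation time is bounded by a constant. For the gains of Theorem 2, every doubly stochastic multicast matrix has relaxation time at least $K/10$.

*One-way links.* Bidirectional links are assumed in [1] for simplicity, but Theorem 1 fails without them. Delete the links $1\to4$ and $3\to2$ from the diamond. The network remains strongly connected, and every multicast matrix satisfies $a_{14}a_{32}=h^2a_{12}a_{34}\le h^2$. The stationary flow across the same cut is therefore $\pi_1a_{14}=\pi_3a_{32}\le h$. For a $\theta$-balanced matrix, the indicator of $\{1,2\}$ has variance at least $1/\theta$, so (3) gives $\tau(A)\ge1/(\theta h)$.

*Range of the powers.* Algorithm 1 can assign very different powers to different nodes, and no design avoids this in general. Take a path with $h_{i+1,i}=2$ and $h_{i,i+1}=1$. For any $\theta$-balanced multicast matrix, the flows $c_i=\pi_ia_{i,i+1}=\pi_{i+1}a_{i+1,i}$ satisfy $c_i/c_{i-1}=2s_{i+1}/s_{i-1}$. Thus $c_{K-1}/c_1=2^{K-2}s_{K-1}s_K/(s_1s_2)$. We have $c_{K-1}\le1$, and (3) applied to the indicator of node 1 gives $c_1\ge1/(2\theta\tau(A))$. Therefore

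$$\theta\cdot\tau(A)\cdot\frac{\max_is_i^2}{\min_is_i^2}\ \ge\ 2^{K-3}.$$

Even though all gains are within a factor of two, equal powers make $\theta\tau(A)$ exponentially large, and a polynomial value requires an exponential range of powers. Our guarantees rely on the noiseless channel of [1]. The best trade-off in the presence of receiver noise remains open.
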